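# Approximate Point-to-Subspace Query in $\ell^1$ in Time Nearly Quadratic in the Subspace Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust recognition calls for the $\ell^1$ distance from a query point to $r$-dimensional subspaces of $\mathbb R^D$ that are known in advance. We show that, after preprocessing, a $(1+\varepsilon)$-approximate $\ell^1$ fit to a subspace takes $O(\varepsilon^{-2}r^2\log^3 2r)$ real operations, with constant success probability for each fixed query. In the computation tree model, the exponent $2$ is optimal for returning the coefficients of the fit. Preprocessing included, this solves approximate $\ell^1$ regression in $\tilde O(\mathrm{nnz}(A)+r^\omega+r^2/\varepsilon^2)$ operations. Among $n$ subspaces with relative distance gap $\eta$, the nearest is found with constant probability in $\tilde O(D+nr+(D+nr^2)/(\eta-1)^2)$ operations. With a table of size $O(D^2)$, we also obtain randomized query time $\tilde O(Dr/\varepsilon^2)$ for every $\ell^p$ norm. For every symmetric norm we obtain $\tilde O(D^2/\varepsilon^2)$, provided that subgradients of the norm and its dual take nearly linear time.

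**Key words.** $\ell^1$ regression, nearest subspace search, preprocessing, Lewis weights, symmetric norms

## 1. Introduction

A standard way to recognize an object under changing illumination is to store a low-dimensional subspace of images for each object, and to assign a test image to the closest one. If some pixels are occluded, closeness is better measured in $\ell^1$ than in $\ell^2$. This robustness has a computational cost. Once a basis has been factored, an $\ell^2$ fit is one matrix–vector product. An $\ell^1$ fit is a linear program, and it is not evident that a factorization helps to solve it.

Sun, Zhang and Wright [19] studied the resulting search problem.

**Problem 1.1.** Preprocess $r$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$. Given $q\in\mathbb R^D$, report the subspace closest to $q$ in $\ell^1$, assuming that all others are at least $\eta>1$ times farther away.

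They proved that a Cauchy projection to dimension $O((r\log n)^{1/\alpha})$, for any fixed $\alpha<1-1/\eta$, preserves the answer with constant probability. A query then solves $n$ smaller linear programs. Later work reduced the size of such programs further [4, 10, 15, 17]. But no reduction goes below $r$ rows, and to our knowledge the best bound for solving the reduced program, even to constant accuracy, has been that of multiplying two $r\times r$ matrices. This cost is paid for every subspace and every query.

**This paper.** We move all the matrix multiplication into preprocessing. For constant $\varepsilon$, an $\ell^1$ query then costs as much as polylogarithmically many products of an $r\times r$ matrix with a vector. The table lists the cost of one $(1+\varepsilon)$-approximate regression, omitting logarithms and the time to read the matrix.

| Method | Operations |
|---|---|
| Preconditioned stochastic gradients [11] | $r^{2.5}/\varepsilon^2$ |
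| Row sampling [10], then the solver of [2] | $r^{2.5}+r^2/\varepsilon^2$ |
| Row sampling, then the solver of [9] | $(r/\varepsilon^2)^{\omega}$, for $\omega\approx2.37$ |
| Theorem 2.1 | $r^\omega$ once, then $r^2/\varepsilon^2$ per query |

A Euclidean preconditioner can distort an $\ell^1$ problem by a factor $\sqrt r$, which forces Euclidean first-order methods to take many steps. We accept about $r$ steps, but make each read only one column of a stored projector. The same principle extends to other distances, for the reason that the entrywise square of an orthogonal projector is doubly substochastic.

**Relationship to existing work.** Combining ellipsoidal rounding with first-order methods goes back to Clarkson [6] and Nesterov [16]. It is known that $\tilde O(r/\varepsilon^2)$ entries of $q$ determine a good fit [4, 17]. Those results bound the number of entries read, and leave a linear program to solve. For low-accuracy $\ell^\infty$ regression, Adil, Jiang and Kyng [1] obtained time $\tilde O(D^{2+1/22.5}\mathrm{poly}(1/\varepsilon))$ if $\omega=2+o(1)$. Corollary 3.2 gives $O(D^\omega+D^2/\varepsilon^2)$, deterministically.

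Our tools have the following origins.

- The greedy iteration in Lemma 3.1 is of perceptron, or approximate Carathéodory, type. Chubanov [5] runs a related iteration on the columns of a projector.
- Lemma 3.3 uses mirror descent with Polyak's switching between objective steps and constraint steps. Sherman [18] and Zuzic [24] boosted crude solvers for flow problems.
- Lemma 3.4 is a variant of an estimate in [10, 20].
- Lemma 3.5 builds on the sampled play of Grigoriadis and Khachiyan [12] and its variance analysis in [3, 7]. For $p=\infty$, a bound like Theorem 2.4(i) can also be derived from [7] and ellipsoidal rounding.

**Notation.** A subspace $\mathcal S$ is given by a basis $A\in\mathbb R^{D\times r}$ with rows $a_j^\top$. The number $\mathrm{nnz}(A)$ of nonzero entries is taken to be at least $D$. We write $d_{\ell^1}(q,\mathcal S)$ for the $\ell^1$ distance. For $B$ of full column rank, $B^+$ is the pseudoinverse and
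$$\|g\|_B^*=\max_{x\ne0}\frac{\langle g,x\rangle}{\|Bx\|_1}.$$
Absolute values and inequalities of vectors are entrywise.

Real arithmetic, comparisons, $\exp$, $\log$, memory accesses and random draws have unit cost. The exponent $\omega>2$ is any for which $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. The symbol $C$ denotes absolute constants, and $\tilde O$ hides factors polylogarithmic in $D$, $n$ and $1/\varepsilon$. Throughout, $0<\varepsilon\le1$.

## 2. The Algorithm and Main Results

The $\ell^1$ algorithm has four stages.

| Stage | Action |
|---|---|
| **Preprocessing** | For each basis $A$, sample $m=O(r\log2r)$ rescaled rows to form $B=\Sigma A$. Store $B^+$ and $Q=I-BB^+$. Draw one Cauchy matrix $P$ and store each $PA$. |
| **Coarse fit** | Minimize $\lVert\Sigma q-Bx\rVert_1$ within a factor $2$, by $4m$ greedy steps on the columns of $Q$. |
| **Refinement** | Take $O(\varepsilon^{-2}\log2r)$ sampled subgradient steps, with the coarse solver as preconditioner. |
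| **Selection** | Among the fitted points $v_i\in\mathcal S_i$, choose the one minimizing the median entry of $\lvert P(q-v_i)\rvert$. |

Our main result concerns a single subspace.

**Theorem 2.1.** *Let $A\in\mathbb R^{D\times r}$ have rank $r$. After randomized preprocessing in $\tilde O(\mathrm{nnz}(A)+r^\omega)$ operations, one can answer queries $q$ with a vector $\hat x$ satisfying*
$$\|q-A\hat x\|_1\le(1+\varepsilon)\min_x\|q-Ax\|_1 \tag{2.1}$$
*in either of two ways.*

*(i) A randomized query uses $O(\varepsilon^{-2}r^2\log^32r)$ operations. For each fixed $q$, it achieves (2.1) with probability at least $0.9$ over the preprocessing and the query.*

*(ii) A deterministic query uses $\tilde O((\mathrm{nnz}(A)+r^2)/\varepsilon^2)$ operations. With probability at least $0.9$ over the preprocessing, it achieves (2.1) for all $q$.*

Recognition needs only the identity of a subspace. When the gap is large, this allows a cost per subspace below $r^2$.

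**Theorem 2.2.** *Fix $\eta>1$. After polynomial-time preprocessing of $\mathcal S_1,\dots,\mathcal S_n$, a query takes*
$$\tilde O\Big(D+nr+\frac{D+nr^2}{(\eta-1)^2}\Big)$$
*operations. For each fixed $q$, with probability at least $0.8$, it returns a subspace whose $\ell^1$ distance from $q$ is minimal or less than $\eta$ times the minimum. In particular, it solves Problem 1.1.*

A relative guarantee such as (2.1) says little when the corrupted pixels are very large. The refinement stage does not depend on their size.

**Corollary 2.3.** *Fix $q$, and suppose that $\|Ax_\star\|_1\le R_0$ and*
$$\|q-Ax\|_1\ge\|q-Ax_\star\|_1+\beta\|A(x-x_\star)\|_1\quad\text{for all }x,$$
*with $R_0$ and $\beta\in(0,1]$ known. Let $0<\delta<1/2$. After the preprocessing of Theorem 2.1, $O(\beta^{-2}r^2\log^3(2r)\log^3(1/\delta))$ operations give $\|A(\hat x-x_\star)\|_1\le\delta R_0$ with probability at least $0.9$.*

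The hypothesis holds if the support of $q-Ax_\star$ carries at most a fraction $(1-\beta)/2$ of the $\ell^1$ norm of each vector in $\mathcal S$. This is the usual condition for error correction by $\ell^1$ minimization, with a margin.

We next turn to other distances. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are Orlicz norms and the sum of the $k$ largest magnitudes.

**Theorem 2.4.** *In each setting below, a table of $O(D^2)$ numbers can be computed from $A$ in polynomial time. Using it, a randomized query returns $v\in\mathcal S$ with $\|q-v\|\le(1+\varepsilon)\min_{v'\in\mathcal S}\|q-v'\|$, with probability at least $0.9$ for each $q$.*

*(i) For the $\ell^p$ norm, $1\le p\le\infty$, the query takes $\tilde O(Dr/\varepsilon^2)$ operations, uniformly in $p$.*

*(ii) For any symmetric norm, it takes $\tilde O(D^2/\varepsilon^2)$ operations and $\tilde O(D/\varepsilon^2)$ subgradient evaluations of the norm and its dual. The table is the orthogonal projector onto $\mathcal S$, so the norm may be chosen at query time.*

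We complement these results with lower bounds, proved by classical parameter counting (compare [22]). A *computation tree* applies arithmetic, $\exp$, $\log$ and comparisons to the query coordinates, to earlier results and to real constants. It may depend arbitrarily on $A$, so preprocessing and storage are free.

**Proposition 2.5.** *Let $D>r\ge1$, and fix any norm and any finite approximation factor.*

*(i) For some $A$, every randomized tree that returns approximately optimal coefficients, with probability at least $1/2$ for each query, has depth at least $r^2/2$.*

*(ii) For some $\mathcal S$, every deterministic tree that approximates the distance to $\mathcal S$ has depth at least $r(D-r)/2$.*

Thus, for fixed $\varepsilon$, Theorem 2.1(i) is optimal up to logarithms. So is Theorem 2.1(ii) for dense matrices with $D\ge2r$.

## 3. A Sketch of the Analysis

This section states the lemmas and explains their roles. All proofs are in the appendices.

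### 3.1. A coarse solver with a certificate

The basic iteration builds a sparse residual and a dual certificate together.

**Lemma 3.1.** *Let $W\in\mathbb R^{k\times m}$ have columns of Euclidean norm at most $1$. Given $W$, $W^\top W$, $u\in\mathbb R^m$ and an integer $T\ge1$, one can find in $O(m(k+T))$ operations a $T$-sparse vector $z$ and a vector $h\in\mathrm{range}(W^\top)$ such that, with $\ell=\langle h,u\rangle$,*
$$\|h\|_\infty\le1,\qquad \|z\|_1\le\ell,\qquad \|W(u-z)\|_2\le2\ell/\sqrt T .$$

Converting the last bound to $\ell^1$ loses a factor $\sqrt m$, which $O(m)$ steps recover.

**Corollary 3.2.** *Let $L\subset\mathbb R^m$ be a subspace, and let the orthogonal projector $Q$ onto $L^\perp$ be given. Each of the following takes $O(m^2/\varepsilon^2)$ deterministic operations.*

*(i) Given $u$, find $v\in L$ and $h\in L^\perp$ with $\|h\|_\infty\le1$ and*
$$\|u-v\|_1\le(1+\varepsilon)\langle h,u\rangle\le(1+\varepsilon)\,d_{\ell^1}(u,L).$$

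*(ii) Given $y_0$, find $y\in y_0+L^\perp$ with*
$$\|y\|_\infty\le(1+\varepsilon)\max\{\langle y_0,v\rangle:v\in L,\ \|v\|_1\le1\}.$$

The maximum in (ii) is a lower bound on the $\ell^\infty$ norm of every point of $y_0+L^\perp$. Hence (ii) solves approximate $\ell^\infty$ regression.

### 3.2. From a factor two to a factor $1+\varepsilon$

Applying Corollary 3.2 to $\tilde O(r/\varepsilon^2)$ sampled rows would cost $\tilde O(r^2/\varepsilon^6)$. Instead, we use it only at constant accuracy, on a matrix whose size does not depend on $\varepsilon$.

We run exponential weights in $\mathbb R^m$. Whenever the iterate drifts away from $\mathrm{range}(B)$, the certificate $h$ gives a step that lowers the potential. This step is orthogonal to every candidate solution, so it does not affect the comparison with the optimum.

**Lemma 3.3.** *Let $B\in\mathbb R^{m\times r}$ have rank $r$, with $B^+$ and $I-BB^+$ given. Let $f$ be convex on $\mathbb R^r$. Suppose that an oracle returns at any $x$ a fresh random vector $g$ with $\mathbb Eg\in\partial f(x)$ and $\mathbb E(\|g\|_B^*)^2\le G^2$. Given $x_0$ and $R>0$, one can compute $\hat x$ with*
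$$\mathbb Ef(\hat x)\le\min_{\|B(x-x_0)\|_1\le R}f(x)+7GR\sqrt{\frac{\log2m}N},$$
*using $N$ oracle calls and $O(Nm^2)$ further operations in expectation. The method uses no randomness besides the oracle.*

### 3.3. Subgradients from few rows

Let $\lambda_j$ be the $\ell^1$ Lewis weights of $A$ (Appendix A). The next lemma shows that $O(r\log2r)$ rows estimate a subgradient to constant accuracy in the dual norm. Where [19] uses a well-conditioned basis, its proof uses an overcomplete system of $O(r\log2r)$ vectors.

**Lemma 3.4.** *Let $\pi$ be a probability vector with $\pi_j\ge\lambda_j/(8r)$. Fix $\sigma\in[-1,1]^D$, and draw $j_1,\dots,j_m$ independently from $\pi$, where $m\ge r\log2r$. Then*
$$\xi=\frac1m\sum_{k=1}^m\frac{\sigma_{j_k}a_{j_k}}{\pi_{j_k}}-A^\top\sigma
\qquad\text{satisfies}\qquad
\mathbb E(\|\xi\|_A^*)^2\le\frac{Cr\log2r}m .$$

### 3.4. Other norms

Let $\|\cdot\|$ be a norm invariant under sign changes, with dual $\|\cdot\|_*$. Call a linear projection $\Pi$ onto $\mathcal S$ *$\kappa$-spread* if there are positive vectors $s,t$ with $\|s\|\le1$ and $\|t\|_*\le1$ such that
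$$|\Pi_{ij}|\le\kappa s_it_j,\qquad
V(y,z):=\sum_{i,j}\frac{\Pi_{ij}^2}{s_it_j}\,y_iz_j\le\kappa\|y\|_*\|z\|\quad(y,z\ge0). \tag{3.1}$$

We view regression as a game with payoff $\langle y,q-\Pi z\rangle$, in which each player samples one coordinate per round. The form $V$ controls the variance of the sampled payoff. A *box oracle* maximizes a linear function over the intersection of a coordinate box, centered at the origin, with the unit ball of $\|\cdot\|$ or of $\|\cdot\|_*$.

**Lemma 3.5.** *Given a $\kappa$-spread projection and its vectors $s,t$, a $(1+\varepsilon)$-nearest point of $\mathcal S$ can be found with probability at least $0.95$ in $O(\varepsilon^{-2}\kappa\log(2D)\log(2\kappa/\varepsilon))$ rounds. Each round takes $O(D)$ operations and $O(1)$ box oracle calls and norm evaluations. The boxes contain $\{|a|\le\kappa s\}$ for the norm and $\{|b|\le\kappa t\}$ for its dual.*

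Theorem 2.4 follows because one can take $\kappa=O(r)$ for $\ell^p$, and $\kappa=D$ for symmetric norms.

## 4. Limits of the Results

Our bounds count exact real operations. We do not analyze rounding errors, and we report no experiments. The dependence on $1/\varepsilon$ is polynomial and is not proved optimal, so interior point methods remain preferable at high accuracy. Proposition 2.5 does not cover randomized algorithms that return only an index. In particular, we do not prove that Theorem 2.2 is optimal.

## Appendix A. Preliminaries

In the $\ell^p$ problems we delete the zero rows of $A$. They add a constant to the $p$th power of the objective (for $p=\infty$, a fixed term to the maximum), so approximation factors carry over. We use four known results.

**Fact A.1** ([10]). There are weights $\lambda_j>0$ with $\sum_j\lambda_j=r$ such that $M=\sum_ja_ja_j^\top/\lambda_j$ satisfies $a_j^\top M^{-1}a_j=\lambda_j^2$. With probability $0.99$, they can be approximated within a factor $2$ in $\tilde O(\mathrm{nnz}(A)+r^\omega)$ operations.

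Suppose $\pi_j\ge\lambda_j/(8r)$ and $m\ge Cr\log2r$. Let $\Sigma$ have $m$ independent rows, each equal to $e_j^\top/(m\pi_j)$ with probability $\pi_j$. Then, with probability $0.99$,
$$\tfrac12\|Ax\|_1\le\|\Sigma Ax\|_1\le\tfrac32\|Ax\|_1\quad\text{for all }x. \tag{A.1}$$

**Fact A.2** ([10] for $p\le2$, [14] for $2\le p<\infty$, [8] for $p=\infty$). In polynomial time, with probability $0.99$, one can find $w_j>0$ with $\sum_jw_j\le Cr$ such that the orthogonal projector $H$ onto the range of $\mathrm{diag}(w)^{1/2-1/p}A$ satisfies $H_{jj}\le w_j$ for all $j$.

**Fact A.3** ([13]). Let $P$ have $C\varepsilon^{-2}\log2n$ rows of independent standard Cauchy entries. For any $n$ fixed vectors $w$, with probability $0.99$, the median entry of each $|Pw|$ lies in $(1\pm\varepsilon)\|w\|_1$.

**Fact A.4** (see [23]). Fix $N$ subspaces of dimension at most $k$. A suitably scaled Gaussian matrix $\Gamma$ with $C(k+\log N)$ rows satisfies $\frac13\|y\|_2\le\|\Gamma y\|_2\le\|y\|_2$ on their union, with probability $0.99$.

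## Appendix B. Proofs of Lemma 3.1 and Corollary 3.2

*Proof of Lemma 3.1.* If $Wu=0$, take $z=h=0$. Otherwise start with
$$h=\frac{W^\top Wu}{\|W^\top Wu\|_\infty},\qquad w_0=0.$$
The column bound gives $\|W^\top Wu\|_\infty\le\|Wu\|_2$, so $\langle h,u\rangle\ge\|Wu\|_2$.

For $t=0,\dots,T-1$, write $c_t=W^\top w_t$ and do the following.

1. If $\langle c_t,u\rangle>\langle h,u\rangle\|c_t\|_\infty$, replace $h$ by $c_t/\|c_t\|_\infty$. Then set $\ell_t=\langle h,u\rangle$.
2. Choose a signed coordinate vector $\zeta_t$ with $\langle c_t,\zeta_t\rangle=\|c_t\|_\infty$.
3. Set $w_{t+1}=w_t+W(u/\ell_t-\zeta_t)$.

Only $c_t$ needs to be stored. Its update uses the fixed vector $W^\top Wu$ and one column of $W^\top W$, so a step costs $O(m)$.

The numbers $\ell_t$ are nondecreasing and at least $\|Wu\|_2$. Hence each increment has norm at most $2$. By step 1,
$$\langle w_t,w_{t+1}-w_t\rangle=\langle c_t,u\rangle/\ell_t-\|c_t\|_\infty\le0 .$$
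It follows that $\|w_T\|_2^2\le4T$.

Let $\ell=\ell_{T-1}$ and $\Lambda=\sum_t1/\ell_t\ge T/\ell$, and put $z=\Lambda^{-1}\sum_t\zeta_t$. Then $\|z\|_1\le\ell$, and $W(u-z)=w_T/\Lambda$ has norm at most $2\ell/\sqrt T$. ∎

*Proof of Corollary 3.2.* (i) Apply the lemma with $W=Q=Q^\top Q$ and $T=\lceil4m/\varepsilon^2\rceil$. Put $v=(I-Q)(u-z)$. Then $u-v=z+Q(u-z)$, so
$$\|u-v\|_1\le\ell+2\ell\sqrt{m/T}\le(1+\varepsilon)\ell.$$
Also $\ell=\langle h,u-v'\rangle\le\|u-v'\|_1$ for every $v'\in L$.

(ii) Replace $y_0$ by its projection onto $L$. If this vanishes, return $0$. Otherwise let $\nu$ denote the maximum in the statement.

Apply (i) to $L'=L\cap y_0^\perp$ and $u=y_0/\|y_0\|_2^2$. The required projector is $Q+y_0y_0^\top/\|y_0\|_2^2$, which costs $O(m^2)$ to form. The vector $u-v$ lies in $L$ and has inner product $1$ with $y_0$. Therefore
$$1/\nu\le\|u-v\|_1\le(1+\varepsilon)\ell.$$
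Since $h\in\mathrm{span}(y_0)+L^\perp$ and $\langle h,u\rangle=\ell$, the vector $y=h/\ell$ lies in $y_0+L^\perp$. It satisfies $\|y\|_\infty\le1/\ell\le(1+\varepsilon)\nu$. ∎

## Appendix C. Proof of Lemma 3.3

Translate and rescale so that $x_0=0$ and $R=1$. Let $x_\star$ minimize $f$ on $\{\|Bx\|_1\le1\}$. Put
$$L=\mathrm{range}(B),\qquad\tau=\sqrt{\log(2m)/N},\qquad\gamma=\tau/G.$$
The potential $\Phi(\theta)=\log\big(\frac1m\sum_i\cosh\theta_i\big)$ satisfies $\Phi(0)=0$, $\|\nabla\Phi\|_1\le1$, and
$$\Phi(\theta)\ge\max(0,\|\theta\|_\infty-\log2m),\qquad
\Phi(\theta+\Delta)\le\Phi(\theta)+\langle\nabla\Phi(\theta),\Delta\rangle+\tfrac12\|\Delta\|_\infty^2 .$$
The last inequality holds because the second derivative along $\Delta$ is the variance of a random variable with values $\pm\Delta_i$.

Start at $\theta=0$. In each step, set $u=\nabla\Phi(\theta)$ and obtain $v,h$ from Corollary 3.2(i) with factor $2$. There are two cases.

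*Corrective step: $\langle h,u\rangle>\tau$.* Replace $\theta$ by $\theta-\tau h$. The potential falls by at least $\tau^2/2$. As $\Phi\ge0$, only finitely many such steps occur in a row.

*Gradient step: $\langle h,u\rangle\le\tau$.* Now $\|u-v\|_1\le2\tau$. Call the oracle at $x_t=B^+v$, and let $g_t$ be its answer. Corollary 3.2(ii), applied to $(B^+)^\top g_t$, gives $y_t$ with $B^\top y_t=g_t$ and $\|y_t\|_\infty\le2\|g_t\|_B^*$. Replace $\theta$ by $\theta-\gamma y_t$. Since $\langle y_t,v\rangle=\langle g_t,x_t\rangle$, the potential changes by at most
$$-\gamma\langle g_t,x_t\rangle+4\gamma\tau\|g_t\|_B^*+2\gamma^2(\|g_t\|_B^*)^2 .$$

Stop after $N$ gradient steps and return $\hat x=\frac1N\sum_tx_t$. Let $J$ count the corrective steps. They are orthogonal to $Bx_\star$, so at the end
$$\Phi(\theta)\ge\langle\theta,Bx_\star\rangle-\log2m=-\gamma\sum_t\langle g_t,x_\star\rangle-N\tau^2 .$$
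Combine this with the bounds on the changes of $\Phi$, and take expectations. The conditional mean of $g_t$ is a subgradient at $x_t$, so
$$\gamma\sum_t\mathbb E[f(x_t)-f(x_\star)]+\frac{\tau^2}2\,\mathbb EJ\le7N\tau^2. \tag{C.1}$$
Dropping the term in $J$ and using convexity gives $\mathbb Ef(\hat x)-f(x_\star)\le7G\tau$.

It remains to bound $J$. Every point has a subgradient of dual norm at most $G$, so $f$ is $G$-Lipschitz for the norm $\|Bx\|_1$. As $\|Bx_t\|_1\le1+2\tau$, we have $f(x_t)\ge f(x_\star)-2\tau G$. Then (C.1) gives $\mathbb EJ\le18N$. Each step costs $O(m^2)$. ∎

## Appendix D. Proof of Lemma 3.4

The statement does not depend on the choice of basis. Choose it so that $M=I$ in Fact A.1. Then $\|a_j\|_2=\lambda_j$ and $\sum_ja_ja_j^\top/\lambda_j=I$.

By Fact A.1, there exists a fixed matrix $B_0$, with $m_0=O(r\log2r)$ rows $b_k^\top$, such that $\|Ax\|_1\le\|B_0x\|_1\le3\|Ax\|_1$. We claim that there are vectors $\phi_k$ with
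$$\|\phi_k\|_2\le1,\qquad\sum_k\phi_kb_k^\top=I. \tag{D.1}$$

The matrices $\sum_k\phi_kb_k^\top$ with $\|\phi_k\|_2\le1$ form a compact convex set. If it did not contain $I$, separation would give a matrix $Z$ with $\mathrm{tr}\,Z>\sum_k\|Zb_k\|_2$. On the other hand, average the inequality $\|B_0Z^\top g\|_1\ge\|AZ^\top g\|_1$ over a standard Gaussian $g$. This gives
$$\sum_k\|Zb_k\|_2\ge\sum_j\|Za_j\|_2\ge\sum_j\frac{a_j^\top Za_j}{\lambda_j}=\mathrm{tr}\,Z,$$
a contradiction.

By (D.1), $x=\sum_k\langle b_k,x\rangle\phi_k$ for all $x$. Hence $\|\xi\|_A^*\le3\max_k|\langle\xi,\phi_k\rangle|$.

For fixed $k$ and $j\sim\pi$, the variable $X=\sigma_j\langle a_j,\phi_k\rangle/\pi_j$ satisfies
$$|X|\le8r,\qquad\mathbb EX^2\le8r\sum_j\frac{\langle a_j,\phi_k\rangle^2}{\lambda_j}\le8r.$$
Bernstein's inequality and a union bound give
$$\mathbb P\Big[\max_k|\langle\xi,\phi_k\rangle|>t\Big]\le2m_0\exp\Big(-\frac{mt^2}{16r(1+t)}\Big).$$
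Integrating, the second moment of the maximum is at most $C(\rho+\rho^2)$, where $\rho=r\log(2m_0)/m$. Since $\rho\le Cr\log(2r)/m\le C$, the lemma follows. ∎

## Appendix E. Summing up: Proofs of Theorems 2.1 and 2.2 and Corollary 2.3

Write $f(x)=\|q-Ax\|_1$ and $\tilde f(x)=\|\Sigma(q-Ax)\|_1$. Fix a minimizer $x_\star$ of $f$, and let $f_\star=f(x_\star)$.

*Proof of Theorem 2.1.* Normalize the approximate Lewis weights and average them with the uniform distribution. This gives $\pi_j\ge\max(\lambda_j/(8r),1/(2D))$. Build an alias table to sample from $\pi$ in constant time.

Take $m=O(r\log2r)$ large enough for Fact A.1, and large enough that the bound in Lemma 3.4 is at most $1/1600$. Draw $\Sigma$, and compute $B=\Sigma A$, $B^+$ and $Q$ in $O(m^\omega)$ operations. With probability at least $0.98$, the weights are valid and (A.1) holds. If $B$ is rank deficient, all queries return $0$.

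Both kinds of query begin by applying Corollary 3.2(i) to $\Sigma q$. This gives $x_0$ with $\rho:=\tilde f(x_0)\le2\tilde f(x_\star)$.

*Part (i).* Since $\mathbb E\tilde f(x_\star)=f_\star$, with probability at least $0.99$ we have
$$\tilde f(x_\star)\le100f_\star. \tag{E.1}$$

We next show that the known number $\rho$ bounds the distance from $x_0$ to $x_\star$. By optimality, there is a subgradient $\sigma$ of $\|\cdot\|_1$ at $Ax_\star-q$ with $A^\top\sigma=0$. Form $\xi$ as in Lemma 3.4, using the indices sampled in $\Sigma$. Then $\xi\in\partial\tilde f(x_\star)$, and $\|\xi\|_A^*\le1/4$ with probability at least $0.99$.

Put $\Delta=\|A(x_0-x_\star)\|_1$. The subgradient inequality gives $\tilde f(x_\star)\le\rho+\Delta/4$. Hence
$$\Delta/2\le\|B(x_0-x_\star)\|_1\le\rho+\tilde f(x_\star)\le2\rho+\Delta/4.$$
So $\Delta\le8\rho$, and $\|B(x_0-x_\star)\|_1\le4\rho\le800f_\star$. If $\rho=0$, return $x_0$.

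Otherwise apply Lemma 3.3 with $R=4\rho$. The oracle draws $m$ fresh indices from $\pi$ and returns
$$g=\frac1m\sum_{k=1}^m\mathrm{sign}(\langle a_{j_k},x\rangle-q_{j_k})\frac{a_{j_k}}{\pi_{j_k}},$$
at cost $O(mr)$. Its mean is a subgradient with $\|\cdot\|_A^*$ norm at most $1$. By (A.1), $\|\cdot\|_B^*\le2\|\cdot\|_A^*$, so Lemma 3.4 allows $G=3$.

With $N=C\varepsilon^{-2}\log2m$, we get $\mathbb E[f(\hat x)-f_\star]\le\varepsilon f_\star/100$. By Markov's inequality, (2.1) fails with probability at most $0.01$. Abort and return $0$ if the work exceeds $100$ times its expected bound $O(Nm^2)$. All failure probabilities together are at most $0.06$, and $Nm^2=O(\varepsilon^{-2}r^2\log^32r)$.

*Part (ii).* As $\pi_j\ge1/(2D)$, every $q$ satisfies $\tilde f(x_\star)\le2Df_\star$. By (A.1),
$$f(x_0)\le f_\star+2(\rho+\tilde f(x_\star))\le13Df_\star.$$
At any $x$ we have $\|B(x-x_\star)\|_1\le3f(x)$. If $f(x)=0$, stop. Otherwise apply Lemma 3.3 around $x$ with $R=3f(x)$, exact subgradients, $G=2$ and $N=C\varepsilon^{-2}\log2m$. This deterministically gives $x'$ with $f(x')\le f_\star+\varepsilon f(x)/4$, in $O(N(\mathrm{nnz}(A)+m^2))$ operations.

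After $k$ repetitions, the objective is at most
$$\frac{f_\star}{1-\varepsilon/4}+13D(\varepsilon/4)^kf_\star.$$
So $k=O(\log2D)$ suffices. ∎

*Proof of Theorem 2.2.* We compute one point $v_i\in\mathcal S_i$ for each $i$, independently of $P$, and select by Fact A.3. Since $\|q-v_i\|_1\ge d_{\ell^1}(q,\mathcal S_i)$ always holds, the fit has to succeed only for one nearest subspace. Let $\eta_0$ be a large absolute constant.

*Case $\eta\le\eta_0$.* Use Theorem 2.1(i) and Fact A.3 with $\varepsilon=\min(1,\eta-1)/5$. With probability at least $0.89$, the selected distance exceeds the minimum by a factor at most
$$\frac{(1+\varepsilon)^2}{1-\varepsilon}<1+5\varepsilon\le\eta.$$
Selection costs $O((D+nr)\varepsilon^{-2}\log2n)$. Since $1/\varepsilon=O(1/(\eta-1))$, the total is as claimed.

*Case $\eta>\eta_0$.* Here we cannot afford to multiply by $Q$ or $B^+$. Take $T=\lceil Cm/\eta^2\rceil\le m$. In preprocessing, draw a Gaussian matrix $\Gamma$ with $O(T\log2m)$ rows. Store $W=\Gamma Q$, $W^\top W$ and $PAB^+$, where $P$ is chosen for $\varepsilon=1/2$.

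Let $u=\Sigma q$. Apply Fact A.4 to the $\binom mT$ subspaces spanned by $Qu$ and $T$ columns of $Q$. On its good event, the columns of $W$ have norm at most $1$. Lemma 3.1 then gives $z$ with $\|z\|_1\le\ell$ and $\|Q(u-z)\|_2\le6\ell/\sqrt T$. Its certificate $h$ is orthogonal to $\mathrm{range}(B)$, so $\ell\le\tilde f(x_\star)$.

Define $x_0=B^+(u-z)$, without computing it. As $u-Bx_0=z+Q(u-z)$,
$$\tilde f(x_0)\le\big(1+6\sqrt{m/T}\big)\tilde f(x_\star).$$
By (A.1) and (E.1), with probability at least $0.96$,
$$f(x_0)\le f_\star+2\big(\tilde f(x_0)+\tilde f(x_\star)\big)\le\big(401+1200\sqrt{m/T}\big)f_\star\le\eta f_\star/4,$$
provided that $C$ and then $\eta_0$ are large enough. Selection loses a further factor at most $3$.

Selection needs only $PAx_0=(PAB^+)(u-z)$. The cost per subspace is therefore $O(mT\log2m+m\log2n)=\tilde O(r+r^2/\eta^2)$. Computing $Pq$ costs $\tilde O(D)$. ∎

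*Proof of Corollary 2.3.* Let $k=\lceil\log_2(3/\delta)\rceil$. Start with $x=0$ and $R=3R_0/2$, so that $\|B(x-x_\star)\|_1\le R$.

Apply Lemma 3.3 with the sampling oracle and $N=Ck^2\beta^{-2}\log2m$. By the hypothesis and (A.1), the output satisfies $\mathbb E\|B(x'-x_\star)\|_1\le R/(200k)$. Except with probability $1/(100k)$, we may therefore continue from $x'$ with radius $R/2$.

After $k$ rounds, $\|A(x-x_\star)\|_1\le3R_02^{-k}\le\delta R_0$. The expected work is $O(kNm^2)$, and we truncate it as before. ∎

## Appendix F. Proofs of Lemma 3.5 and Theorem 2.4

*Proof of Lemma 3.5.* Condition (3.1) gives
$$|\Pi z|\le\kappa\langle t,|z|\rangle s\le\kappa\|z\|s.$$
In particular, $1\le\|\Pi\|\le\kappa$. Fix $0<\tau\le1/288$. We first describe one phase. It receives $u$ with $\|u\|=1/2$, at distance $\delta$ from $\mathcal S$, and returns $\hat v\in\mathcal S$ with
$$\mathbb E\|u-\hat v\|\le\max(\delta,1/8)+36\tau. \tag{F.1}$$

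**Setting up.** Within the phase, replace $s$ by $s/2+|u|$ and $\kappa$ by $2\kappa$. Then (3.1) and $\|s\|\le1$ still hold, and now $|u|\le s$. Define
$$K=\{a:\|a\|\le1,\ |a|\le16\kappa s\},\qquad K'=\{b:\|b\|_*\le1,\ |b|\le16\kappa t\}.$$
Let $h_K,h_{K'}$ be their support functions, and let $\|\cdot\|_K\ge\|\cdot\|$ be the norm with unit ball $K$.

Let $v_K\in\mathcal S$ minimize $\|u-v\|_K$, with value $\delta_K$. Since $\delta_K\le\|u\|_K=1/2$, we have $\|v_K\|\le1$. A nearest point $v_\star$ in the original norm also has norm at most $1$, so $|u-v_\star|=|u-\Pi v_\star|\le2\kappa s$. Therefore
$$\delta_K\le\max(\delta,1/8). \tag{F.2}$$

**The game.** The minimizing player has actions $0$ and $\pm e_j/t_j$. The maximizing player has actions $0$ and $\pm e_i/s_i$. The payoff is $\mathcal G(y,z)=\langle y,u-\Pi z\rangle$, which is at most $2\kappa$ in magnitude on actions.

For a distribution over actions, call the expected absolute value of the action its *envelope*. Every $z$ with $\langle t,|z|\rangle\le1$ is the mean of a distribution with envelope $|z|$. This includes $v_K$. Likewise, every $y$ with $h_K(y)\le1$ is the mean of a distribution with envelope $|y|$, because $s\in K$.

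Both players run exponential weights from the uniform distribution, with rate $\gamma=\tau/(16\kappa)$. For loss vectors $l_k$ with $|\gamma l_k|\le1$, the inequality $e^{-x}\le1-x+x^2$ gives the standard bound
$$\sum_k\langle p_k-p,l_k\rangle\le\frac{\log(2D+1)}\gamma+\gamma\sum_k\langle p_k,l_k^2\rangle \tag{F.3}$$
for the iterates $p_k$ and every distribution $p$.

Let $y,z$ be the current means and $\bar y,\bar z$ the current envelopes. A round performs the first of the following steps that applies.

1. If $h_K(\bar y)>1+4\tau$, find $a\in K$, $a\ge0$, attaining $h_K(\bar y)$. Give each action $b$ of the maximizer the loss $\langle|b|,a\rangle$.
2. If $h_{K'}(\bar z)>1+4\tau$, do the same for the minimizer, using $K'$.
3. Draw actions $\hat y,\hat z$ independently. Give the minimizer the losses $\mathcal G(\hat y,\cdot)$, and the maximizer the losses $-\mathcal G(\cdot,\hat z)$.

Step 3 reads one row and one column of $\Pi$, so each round has the stated cost. Stop after $N=\lceil\kappa\tau^{-2}\log(2D+1)\rceil$ rounds of type 3, and return $\hat v=\frac1N\sum\Pi\hat z$. Let $J$ count the other rounds.

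**Rounds of types 1 and 2.** The losses lie in $[0,16\kappa]$. If their mean is $h>1+4\tau$, their second moment is at most $16\kappa h$. The comparison distributions described above have mean loss at most $1$. Such a round therefore contributes at least
$$h-1-16\kappa\gamma h=(1-\tau)h-1\ge2\tau$$
more to the left side of (F.3) than to the right. As payoffs are bounded, this also shows that $J$ is bounded.

**Rounds of type 3.** The support function of an intersection of two bodies containing the origin in their interiors is the infimal convolution of their support functions. Since $h_K(\bar y)\le2$, we can write $\bar y=y_1+y_2$ with
$$\|y_1\|_*+16\kappa\langle s,|y_2|\rangle\le2.$$
Clipping $y_1$ to $[0,\bar y]$ makes both parts nonnegative and increases neither term. Split $\bar z=z_1+z_2$ in the same way.

The first part of (3.1) gives $V(y',z')\le\kappa^2\langle s,y'\rangle\langle t,z'\rangle$ for $y',z'\ge0$. Also $\langle s,\bar y\rangle\le1$ and $\langle t,\bar z\rangle\le1$. Hence
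$$V(\bar y,\bar z)\le V(y_1,z_1)+V(y_2,\bar z)+V(\bar y,z_2)\le4\kappa+\kappa/8+\kappa/8.$$
Conditionally on the past, $\mathbb E\langle\hat y,\Pi\hat z\rangle^2=V(\bar y,\bar z)$ and $|\langle\hat y,u\rangle|\le1$. So $\mathbb E\,\mathcal G(\hat y,\hat z)^2\le12\kappa$.

**Adding the two bounds.** Apply (F.3) to the minimizer with comparison point $v_K$. Apply it to the maximizer with a comparison point $y^\circ$ satisfying $h_K(y^\circ)\le1$ and $\langle y^\circ,u-\hat v\rangle=\|u-\hat v\|_K$. This choice is allowed because (F.3) holds for every outcome and every $p$.

Add the two inequalities and take expectations. The terms $\mathcal G(\hat y,z)$ and $\mathcal G(y,\hat z)$ have the same conditional mean, so they cancel. The conditional mean of $\mathcal G(\hat y,v_K)$ is $\langle y,u-v_K\rangle\le(1+4\tau)\delta_K$. After dividing by $N$,
$$\mathbb E\|u-\hat v\|_K+\frac{2\tau\,\mathbb EJ}N\le(1+4\tau)\delta_K+\frac{2\log(2D+1)}{\gamma N}+24\gamma\kappa\le\delta_K+36\tau .$$
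With (F.2), this proves (F.1). Since $\|u-\hat v\|_K\ge\delta_K$, it also gives $\mathbb EJ\le18N$.

**Repeating phases.** Let $F_\star$ be the distance from $q$ to $\mathcal S$. Start with $v=\Pi q$, so that $F=\|q-v\|\le(1+\kappa)F_\star$. Unless $F=0$, run a phase on $u=(q-v)/(2F)$ and replace $v$ by $v+2F\hat v$. By (F.1), the new distance $F'$ satisfies
$$\mathbb E[F'-F_\star]\le\tfrac14(F-F_\star)+72\tau F\le\tfrac12(F-F_\star)+72\tau F_\star .$$
Take $\tau=\varepsilon/C$. After $O(\log(2\kappa/\varepsilon))$ phases, the expected excess is at most $\varepsilon F_\star/100$. Markov's inequality, applied to the excess and to the total number of rounds, completes the proof. ∎

*Proof of Theorem 2.4.* (i) Take $w$ and $H$ from Fact A.2, and let $1/p+1/p'=1$. Set
$$\kappa=\sum_jw_j,\qquad s_i=(w_i/\kappa)^{1/p},\qquad t_j=(w_j/\kappa)^{1/p'},$$
$$\Pi=\mathrm{diag}(w)^{1/p-1/2}\,H\,\mathrm{diag}(w)^{1/2-1/p}.$$
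Then $\Pi$ projects onto $\mathcal S$, and $\Pi_{ij}=\kappa s_it_jH_{ij}/\sqrt{w_iw_j}$. The first part of (3.1) follows from $H_{ij}^2\le H_{ii}H_{jj}\le w_iw_j$.

For the second part, use $s_it_i=w_i/\kappa$ to write
$$V(y,z)=\sum_{i,j}H_{ij}^2\,\frac{y_i}{t_i}\,\frac{z_j}{s_j}.$$
Both marginals of the weights $H_{ij}^2$ are bounded by $w$, since $\sum_jH_{ij}^2=H_{ii}$. Hölder's inequality for these weights gives $V(y,z)\le\kappa\|y\|_{p'}\|z\|_p$. Thus $\Pi$ is $O(r)$-spread.

It remains to implement the box oracle. Let $c\ge0$, and let the box be $\{|a|\le b\}$. If the part of $b$ on the support of $c$ lies in the unit ball, it is optimal. Otherwise, for $1<p<\infty$, the maximizer of $\langle c,a\rangle$ is
$$a_i=\min\big(b_i,\mu c_i^{1/(p-1)}\big),$$
where $\mu$ makes $\|a\|_p=1$ and is found by sorting the breakpoints. For $p=1$, fill coordinates in decreasing order of $c_i$. For $p=\infty$, take $a_i=\min(b_i,1)$. Each case costs $O(D\log2D)$, so Lemma 3.5 applies.

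(ii) Let $\Pi$ be the orthogonal projector, and put $\varphi=\|\mathbf 1\|$. Averaging over permutations shows that $\|\mathbf 1\|_*=D/\varphi$. Take $s=\mathbf 1/\varphi$, $t=\varphi\mathbf 1/D$ and $\kappa=D$. Then $|\Pi_{ij}|\le1=\kappa s_it_j$.

The matrix $(\Pi_{ij}^2)$ is symmetric, with row sums $\Pi_{ii}\le1$. Increasing its diagonal makes it doubly stochastic, and hence a convex combination of permutation matrices. Therefore
$$V(y,z)=D\sum_{i,j}\Pi_{ij}^2\,y_iz_j\le D\|y\|_*\|z\|.$$

Finally, $\|a\|\le1$ implies $|a_i|\le1/t_i=\kappa s_i$, and similarly for the dual norm. The boxes thus contain the unit balls, so each box oracle call is a subgradient evaluation. A subgradient also gives the value of the norm. Lemma 3.5 completes the proof. ∎

## Appendix G. Proof of Proposition 2.5

A path of length at most $T$ is specified by one of countably many discrete types, together with a vector $c$ of at most $2T$ real constants. For a fixed type, the inputs that follow the path and the resulting outputs are definable, jointly with $c$, in the real exponential field. This structure is o-minimal [21].

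We use the following consequence. Suppose that a definable relation assigns at most countably many matrices $M$ to each $c$. Then the assigned matrices form a set of dimension at most $2T$. If $M$ has more than $2T$ entries, this set is Lebesgue null, and so is its union over all types. In each part below, we choose $M$ outside that union.

(i) Let $A$ consist of $M^{-1}\in\mathbb R^{r\times r}$ followed by zero rows. On a query $(y,0)$, the only correct output is $My$. By averaging over the randomness, some path of some tree is correct on a set of $y$ of positive measure. Being definable, that set has nonempty interior.

Assign to $c$ every $M$ such that the path outputs $My$ on a nonempty open set of $y$. Open sets belonging to distinct matrices are disjoint, so countably many matrices are assigned. Hence $2T\ge r^2$.

(ii) Let $\mathcal S=\{(x,Mx):x\in\mathbb R^r\}$, with $M\in\mathbb R^{(D-r)\times r}$. A correct tree outputs $0$ exactly on $\mathcal S$. It has finitely many paths, and $\mathcal S$ is not a finite union of proper subspaces. So for some path, the inputs that follow it and produce $0$ span $\mathcal S$.

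This span determines $M$, and it depends definably on $c$. Hence $2T\ge r(D-r)$. ∎
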